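# On the Minimax Error of Average and Discounted Reward Temporal-Difference Learning Without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the advantages of an average reward problem can be learned from one trajectory of length $T$, when rewards and differential values are bounded and nothing is assumed about mixing. Errors are measured in mean square along the trajectory. For every bounded class of value functions that vanish at a reference point, we identify the minimax error, up to logarithmic factors and an additive $O(T^{-1/2})$, in terms of the sequential fat-shattering dimension. We do so both when the class contains the true function and when the best squared approximation error is subtracted. In the second case the rate is that of online learning. Both rates are attained by average reward temporal-difference (TD) methods. They are also attained by discounted TD methods with a suitably trained constant term and any discount factor $\alpha\ge 1-T^{-1/2}$. These methods are not efficient in general, but linear TD(0) with suitable parameters has the optimal rate $T^{-1/2}$ when the true function is linear with bounded weights. Finally, we prove a finite-horizon form of a conjecture of Tsitsiklis and Van Roy. In every environment with bounded rewards and features, the two versions of linear TD(0) with softmax control, step size $\gamma$ and $1-\alpha\le\gamma$ are close in total variation for $o(\gamma^{-5/4})$ steps.

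**Keywords:** average reward, advantage estimation, function approximation, online learning, temporal-difference learning

## 1. Introduction

Temporal-difference learning (Sutton, 1988) is often applied to systems that run indefinitely and are judged by their average reward. One can use an algorithm designed for that criterion, or a discounted algorithm with a discount factor $\alpha$ near 1. Tsitsiklis and Van Roy (2002) asked whether the second choice loses anything. For a fixed ergodic chain and a linear architecture, they showed that the two limits agree up to a constant as $\alpha\uparrow1$. They argued that the transients also agree if the constant basis function is properly scaled, and they conjectured that the similarity persists under control.

That comparison leaves two matters undecided.

(a) The chain is fixed before $\alpha$ tends to 1. The required discount factor might depend on the mixing time, which is unknown and may exceed the length of the data.

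(b) Two algorithms can resemble each other and both be poor. To rule out an inherent advantage for the average reward formulation, discounted TD must be compared with every algorithm.

Earlier results bear on both points. The classical bounds on value error multiply the best approximation error by a factor that grows with the horizon or the mixing time (Tsitsiklis & Van Roy, 1997, 1999), and such a factor is unavoidable (Mou, Pananjady, & Wainwright, 2020). Baxter and Bartlett (2001) justify discounting when the horizon exceeds the mixing time. Subtracting a baseline improves behavior near $\alpha=1$ (Naik et al., 2024; Sakha, Kamalapurkar, & Meyn, 2026), but recent finite-time bounds for average reward TD involve mixing and a condition number (Tian et al., 2026). Schapire and Warmuth (1996) analyze discounted linear TD on arbitrary sequences by online learning methods, with bounds that grow with the horizon.

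The closest work measures errors in differences of values. Ollivier (2018) shows that the Dirichlet seminorm controls the bias of policy gradients, and that TD is a gradient descent in this seminorm on reversible chains. Liu and Olshevsky (2021) and Lee and Orabona (2025) obtain rates near $T^{-1/2}$ in this seminorm that do not deteriorate with $\alpha$. Their rates concern the distance to the linear TD fixed point, and mixing enters either the bound or the required sample size. For lookup tables, Cheikhi and Russo (2023) bound errors in value differences by a trajectory crossing time in place of the horizon.

We settle (a) and (b) for the mean square error of the advantage function, for linear and nonlinear architectures alike. The main result gives upper and lower bounds for each bounded class that match up to logarithmic factors and an additive $O(T^{-1/2})$. Discounted TD methods attain the upper bounds with a discount factor chosen from $T$ alone. The approximation error can be made to enter with coefficient one. Furthermore, advantages are learnable without mixing exactly when the class is learnable online.

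Our estimation results assume bounded rewards and differential values, and they measure error on the part of the state space that the trajectory reaches. For a general class, the methods replace gradient steps by exponential weights, which can be computationally prohibitive. We therefore treat ordinary linear TD(0) separately, and for that algorithm we also address the controlled case.

Section 2 describes the model and the algorithms, and Section 3 states the main result. Its two halves are proved in Sections 4 and 5. Section 6 deals with linear TD(0), and Section 7 concludes.

## 2. Temporal-difference learning algorithms

Let $S$ be a countable set and let $\{\mathcal H_t\}$ be a filtration, with conditional expectations $E_t$ and conditional variances $\mathrm{Var}_t$. The observation $x_t\in S$ is $\mathcal H_t$-measurable, and the reward $g_t$ is $\mathcal H_{t+1}$-measurable. A *reward process with bound $B$* consists of these variables, a constant $\mu^*$, and $\mathcal H_t$-measurable variables $h_t$ such that

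$$E_t[g_t+h_{t+1}]=\mu^*+h_t,\qquad |g_t|\le B,\qquad |h_t|\le B. \tag{1}$$

For a finite irreducible Markov chain, $\mu^*$ is the average reward and $h_t$ is the differential value of the current state, shifted by any constant. The observation may be the state, or only the part of it on which the architecture depends. The initial state is arbitrary, and a bound on $h_t$ does not limit the mixing time.

The letter $c$ denotes positive absolute constants that may differ between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|Y\|_2=(E|Y|^2)^{1/2}$.

### 2.1. *The error criterion*

An algorithm uses $x_0,g_0,\ldots,g_{t-1},x_t$, and possibly a random seed, to produce a function $J_t:S\to\Re$. Its *advantage error* is

$$A_T=\frac1T\sum_{t<T}E[V_t],\qquad V_t=\mathrm{Var}_t\big(J_t(x_{t+1})-h_{t+1}\big).$$

To explain the name, let $x_t$ be a state-action pair under a stationary randomized policy, and let $h_t=Q(x_t)$. The advantage function is $Q$ minus its mean over the actions at the same state. Estimate it by centering $J_t$ in the same way. By the law of total variance, the conditional mean square error of this estimate at $x_{t+1}$ is at most $V_t$. Equality holds when the action is the only randomness in a transition, as in our lower bounds.

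We compare $A_T$ with the ordinary squared approximation error of a function $f$,

$$\varepsilon_T^2(f)=\frac1T\sum_{t<T}E\big(f(x_t)-h_t\big)^2.$$

### 2.2. *Average reward TD*

Each of our methods has an $\mathcal H_t$-measurable estimate $v_t$ of $h_t$. It sets $v_t^+=J_t(x_{t+1})$ and learns from the temporal differences

$$d_t=g_t-\mu_t+\alpha v_t^+-v_t,\qquad \mu_0=0. \tag{2}$$

In average reward TD, $\alpha=1$ and $\mu_{t+1}=\mu_t+\eta_t(g_t-\mu_t)$. Except in Section 6.2, we take $\eta_t=1/(t+1)$. Then $\mu_t$ is the sample mean $\bar g_t$ of $g_0,\ldots,g_{t-1}$, with $\bar g_0=0$.

By (1), $t(\bar g_t-\mu^*)$ equals $h_0-h_t$ plus $t$ martingale differences, each of variance at most $4B^2$. Also $|\mu^*|\le3B$. Hence

$$\|\bar g_t-\mu^*\|_2\le 6B/\sqrt{t+1}. \tag{3}$$

### 2.3. *Discounted TD*

In discounted TD, $\alpha\in(0,1)$ and the value estimate is $J_t+m_t$, where the constant term follows $m_{t+1}=m_t+\eta_td_t/(1-\alpha)$. With $\mu_t=(1-\alpha)m_t$, the usual discounted temporal difference is (2), and

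$$\mu_{t+1}=\mu_t+\eta_td_t.$$

A constant basis function of height $C$, trained with step size $\gamma$, corresponds to $\eta_t=\gamma C^2(1-\alpha)$. Choosing $\eta_t$ thus amounts to choosing the scale. (The scale enters squared, so the formula for $C$ in Section 4 of Tsitsiklis and Van Roy (2002) should be read as a formula for $C^2$.)

When $\eta_t=1/(t+1)$, $\mu_t$ is the sample mean of $g_s+\alpha v_s^+-v_s$. The telescoping argument of that paper gives, for $t\ge1$,

$$\mu_t-\bar g_t=\frac1t\Big(v_t-v_0+\sum_{s<t}(v_s^+-v_{s+1})-(1-\alpha)\sum_{s<t}v_s^+\Big). \tag{4}$$

## 3. Minimax behavior

Let $\mathcal F$ be a nonempty class of functions from $S$ to $[-1,1]$, all of which vanish at some point $x^\circ$. This normalization fixes the additive constant, and is used only in the lower bounds. Consider reward processes with bound $B=5$, a value chosen for convenience, and define

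$$\mathcal E_T=\inf_{\text{algorithms}}\ \sup_{\text{processes}}\Big(A_T-\inf_{f\in\mathcal F}\varepsilon_T^2(f)\Big).$$

Let $\mathcal E^0_T$ be the same quantity with the supremum restricted to *realizable* processes, those in which $h_t=f(x_t)$ for some $f\in\mathcal F$ and all $t$. Thus $0\le\mathcal E_T^0\le\mathcal E_T$. The estimates $J_t$ need not belong to $\mathcal F$.

Label each internal node of a complete binary tree by a point $x\in S$ and a number $a$, and label its two outgoing edges by $\sigma=\pm1$. The tree is *$\beta$-shattered* if, for every path from the root to a leaf, some $f\in\mathcal F$ satisfies $\sigma(f(x)-a)\ge\beta/2$ at every step. The sequential fat-shattering dimension $\mathrm{fat}_\beta$ is the supremum of the depths of such trees. Put $k(\beta)=\min\{\mathrm{fat}_\beta,T\}$ and

$$R_T=\sup_{\beta>0}\ \beta\sqrt{k(\beta)/T},\qquad R^0_T=\sup_{\beta>0}\ \min\Big\{\beta^2,\ \beta\sqrt{k(\beta)/T}\Big\}.$$

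Up to logarithmic factors, $R_T$ is the minimax regret per round for online prediction with $\mathcal F$ under absolute loss. That regret tends to zero exactly when every $\mathrm{fat}_\beta$ is finite (Rakhlin, Sridharan, & Tewari, 2015). We use these facts only to interpret our main result.

**Theorem 1.** *Let $\mathcal F$ be as above and let $T\ge4$.*

*(a) We have*

$$\frac{R_T}{c\sqrt{\log T}}-\frac cT\ \le\ \mathcal E_T\ \le\ cR_T\log^{3/2}T+\frac c{\sqrt T},$$

$$\frac{R^0_T}{c\sqrt{\log T}}-\frac cT\ \le\ \mathcal E^0_T\ \le\ cR^0_T\log^{3/2}T+\frac c{\sqrt T}.$$

*(b) Each upper bound is attained by an average reward TD method, and by a discounted TD method for every $\alpha\in[1-T^{-1/2},1)$.*

*(c) The lower bounds hold even if the process is generated by a finite, irreducible and aperiodic Markov chain, with $x_t$ a function of its state.*

*(d) Each of $\mathcal E_T$ and $\mathcal E_T^0$ tends to zero if and only if $\mathrm{fat}_\beta<\infty$ for all $\beta>0$.*

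If two members of $\mathcal F$ differ by at least 1 somewhere, then $R_T\ge R_T^0\ge T^{-1/2}$, and the additive terms do not affect the rates. For example, if $\mathrm{fat}_\beta$ is of order $\beta^{-p}$, then up to logarithms

$$\mathcal E_T\asymp T^{-\min\{1/2,\ 1/p\}},\qquad \mathcal E^0_T\asymp T^{-\min\{1/2,\ 2/(2+p)\}}.$$

Sequential dimensions are essential here. The thresholds $x\mapsto\mathbf 1\{x\ge\theta\}$, $\theta\in(0,1]$, on the rationals in $[0,1]$ have VC dimension one but $\mathrm{fat}_1=\infty$. By (d), their advantages cannot be learned uniformly over processes, even in the realizable case.

## 4. Upper bounds

We first bound $V_t$ by an approximation error, a difference that telescopes, and a term that is linear in $d_t$. An online learner will then control the linear term.

### 4.1. *A one-step inequality*

**Lemma 1.** *Let $w_t$ be $\mathcal H_t$-measurable, let all variables be square integrable, and put $\zeta_t=E_td_t+\mu_t-\mu^*+w_t-h_t$. For $\alpha\in(0,1]$,*

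$$
\begin{aligned}
V_t+\zeta_t^2\le{}&(w_t-h_t)^2+E_t(v_t^+-h_{t+1})^2-(v_t-h_t)^2\\
&+2(w_t-v_t)(E_td_t+\mu_t-\mu^*)+(1-\alpha)B^2.
\end{aligned}\tag{5}
$$

**Proof:** Write $e=v_t-h_t$, $\xi=w_t-h_t$, $p=E_t[v_t^+-h_{t+1}]$ and $y=\alpha p-(1-\alpha)E_th_{t+1}$. Equations (1) and (2) give $E_td_t+\mu_t-\mu^*=y-e$. Therefore

$$\zeta_t^2=(y-e+\xi)^2=\xi^2+y^2-e^2+2(\xi-e)(y-e).$$

By convexity, $y^2\le p^2+(1-\alpha)B^2$. Finally, $p^2=E_t(v_t^+-h_{t+1})^2-V_t$ and $\xi-e=w_t-v_t$. □

### 4.2. *Finite sets of experts*

Let $\bar f$ be $f$ rounded to the nearest multiple of $1/T$, and let $\bar{\mathcal F}=\{\bar f:f\in\mathcal F\}$. Its members take values in a grid of $2T+1$ points.

An *exact $\beta$-tree* for a subclass $\mathcal G\subseteq\bar{\mathcal F}$ is a complete binary tree with internal nodes labeled $(x,a,b)$, where $b\ge\beta/2$, such that for every path some member of $\mathcal G$ takes the value $a+\sigma b$ at $x$ at every step. Let $\dim\mathcal G$ be the supremum of the depths of such trees, and write $K(\beta)=\dim\bar{\mathcal F}$. This is the gapped dimension of Jia, Polyanskiy, and Rakhlin (2025). Since rounding moves a value by at most $1/(2T)$,

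$$K(\beta)\le\mathrm{fat}_{\beta/2}\qquad\text{for }\beta\ge2/T. \tag{6}$$

An *expert* is a map from finite sequences of observations to $[-1,1]$. The next lemma is the covering bound of Jia et al., proved by the construction of Littlestone (1988) and Ben-David, Pál, and Shalev-Shwartz (2009). We include the proof because we need the approximation of each $f$ to be causal.

**Lemma 2.** *Let $\beta>0$ and $n\ge1$. There is a set $\mathcal N$ of at most $(1+n(2T+1))^{\min\{K(\beta),n\}}$ experts with the following property. Every $f\in\mathcal F$ has an expert, called its tracker, whose outputs along any sequence of $n$ observations differ from $\bar f(x_t)$ by less than $\beta$ and coincide with those of some member of $\mathcal N$. That member may depend on the sequence.*

**Proof:** If $K(\beta)\ge n$, let the tracker output $\bar f(x_t)$, and let $\mathcal N$ consist of all fixed sequences of grid values.

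Otherwise, write $\mathcal G_{x,y}$ for the members of $\mathcal G$ that equal $y$ at $x$. The *default* for $(\mathcal G,x)$ is the smallest $y$ that maximizes $\dim\mathcal G_{x,y}$ among nonempty subclasses. The tracker starts with $\mathcal G=\bar{\mathcal F}$. At $x_t$, it outputs the default if this differs from $\bar f(x_t)$ by less than $\beta$. If not, it makes a *correction*: it outputs $y=\bar f(x_t)$ and replaces $\mathcal G$ by $\mathcal G_{x_t,y}$.

Every correction lowers $\dim\mathcal G$. Otherwise the subclasses for the default and for $y$ would both have dimension $\dim\mathcal G$, and joining their trees at $x_t$ would give a deeper tree for $\mathcal G$. Since $\bar f$ stays in $\mathcal G$, there are at most $K(\beta)$ corrections.

For each list of at most $K(\beta)$ times and grid values, put in $\mathcal N$ the expert that makes the listed corrections and otherwise outputs the default. It outputs zero if $\mathcal G$ becomes empty. □

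### 4.3. *The methods and their error*

Let $\beta_j=2^{-j}$ and $\ell^*=\lfloor\log_2T\rfloor-1$, so that $2/T\le\beta_{\ell^*}<4/T$. Fix $\ell\in\{0,\ldots,\ell^*\}$. For $1\le j\le\ell$, let $\mathcal N_j$ be given by Lemma 2 with $\beta=\beta_j$ and $n=T+1$. Let $\mathcal N_0$ contain only the zero expert. By (6),

$$\log\big(|\mathcal N_j||\mathcal N_{j-1}|\big)\le c\,k(\beta_j/2)\log T.$$

We combine the scales by chaining (Cesa-Bianchi & Lugosi, 1999). The experts of *level $j$* are the differences between a member of $\mathcal N_j$ and a member of $\mathcal N_{j-1}$, clipped to $[-3\beta_j,3\beta_j]$. At each level we run exponential weights, the gain of an expert at time $t$ being $d_t$ times its output. The estimate $v_t$ is the sum over levels of the weighted average outputs. Thus $|v_t|\le3$.

We want $v_t^+=v_{t+1}$, so $v_{t+1}$ must be computed before $d_t$ is known. Following Weinberger and Ordentlich (2002), we keep separate weights for even and odd times. The weights used at time $t+1$ then depend only on $d_{t-1},d_{t-3},\ldots$, which are known at time $t$. We define $J_t(x)$ as the value that $v_{t+1}$ takes if $x_{t+1}=x$. Both $\mu_t$ and $d_t$ are bounded by absolute constants, for either method of Section 2.

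With $N$ experts, gains in $[-G,G]$ and at most $T$ rounds, suitably tuned exponential weights has regret at most $G\sqrt{2T\log N}$ on every sequence (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

Fix $f\in\mathcal F$. Let $w_t^j$ be the output of its tracker at scale $\beta_j$, and put $w_t^0=0$ and $w_t=w_t^\ell$. The variable $w_t$ is $\mathcal H_t$-measurable, and $|w_t-f(x_t)|\le2\beta_\ell$. Since $|w_t^j-w_t^{j-1}|\le3\beta_j$, this increment agrees with some expert of level $j$ along each sample path. Adding the regrets over levels and parities gives, on every path,

$$\frac1T\sum_{t<T}d_t(w_t-v_t)\le c\sqrt{\log T}\sum_{j=1}^{\ell}\beta_j\sqrt{k(\beta_j/2)/T}.$$

We now take expectations in (5) and average over $t$. Because $v_t^+=v_{t+1}$, the second and third terms on the right telescope and contribute at most $c/T$. By (3) and (4),

$$\|\mu_t-\mu^*\|_2\le c/\sqrt{t+1}+c(1-\alpha).$$

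For $1-\alpha\le T^{-1/2}$, it follows that

$$A_T\le\frac1T\sum_{t<T}E(w_t-h_t)^2+c\sqrt{\log T}\sum_{j=1}^{\ell}\beta_j\sqrt{k(\beta_j/2)/T}+\frac c{\sqrt T}. \tag{7}$$

**Proof of the upper bounds in Theorem 1:** For $\mathcal E_T$, take $\ell=\ell^*$. The first term of (7) is at most $\varepsilon_T^2(f)+c/T$, and each summand of the second is at most $2R_T$.

For $\mathcal E_T^0$, take the largest $\ell\le\ell^*$ such that $\sqrt{k(\beta_j/2)/T}\le\beta_j/2$ for all $1\le j\le\ell$. Each summand is then at most $2R_T^0$. If $\ell<\ell^*$, the condition fails at $j=\ell+1$, which gives $(\beta_\ell/4)^2\le R_T^0$. If $\ell=\ell^*$, then $\beta_\ell<4/T$. In either case the first term of (7) is at most

$$2\varepsilon_T^2(f)+8\beta_\ell^2\le2\varepsilon_T^2(f)+cR_T^0+c/T.$$

For a realizable process we can take $\varepsilon_T(f)=0$. This proves the upper bounds in (a), together with (b).

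Finally, suppose that every $\mathrm{fat}_\beta$ is finite. Holding $\ell$ fixed in (7) gives $\limsup_T\mathcal E_T\le c\beta_\ell$. Since $\ell$ is arbitrary, $\mathcal E_T$ and $\mathcal E_T^0$ tend to zero. □

## 5. Lower bounds

The lower bounds rest on the following effect. Suppose that a chain moves between two states with probability $q$, and that their difference in value is uncertain by $b$. The uncertainty contributes about $qb^2$ to $V_t$, but it changes the mean reward by only $qb$. It can therefore remain hidden for $n$ steps when $qb$ is of order $n^{-1/2}$, at a cost of order $b/\sqrt n$ per step. We place such a chain at the nodes of an exact tree.

**Proposition 1.** *If $\bar{\mathcal F}$ has an exact $\beta$-tree of depth $K$, where $1\le K\le T$, then*

$$\mathcal E_T\ge\frac1c\,\beta\sqrt{K/T}-\frac cT,\qquad \mathcal E^0_T\ge\frac1c\min\Big\{\beta^2,\ \beta\sqrt{K/T}\Big\}-\frac cT.$$

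*The processes used can be generated by finite, irreducible and aperiodic Markov chains.*

**Proof:** Let $n=\lfloor T/K\rfloor$, so that $T/2\le Kn\le T$. Divide the times $1,\ldots,Kn$ into $K$ consecutive blocks of length $n$. At all other times, including $t=0$, put $x_t=x^\circ$ and $h_t=0$. We take $\mu^*=0$.

The blocks follow a path down the tree. In a block at node $(x,a,b)$, a variable $z_t\in\{0,1\}$ selects $x_t=x$ if $z_t=1$ and $x_t=x^\circ$ if $z_t=0$. Note that $x\ne x^\circ$. Each block has hidden signs that determine the outgoing edge $\sigma$. The signs are fixed parameters of the process. We bound the worst case from below by averaging over independent uniform choices of them. For each path, choose $f\in\mathcal F$ such that $\bar f$ realizes it. We use two kinds of block.

*Slow blocks.* The only hidden sign is $\sigma$. Let

$$q=\min\Big\{\frac12,\ \frac1{4b\sqrt n}\Big\}.$$

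The first $z_t$ in the block equals 1 with probability $q$, and thereafter $z_t$ switches with probability $q$. Put $h_t=z_t(a+\sigma b)=\bar f(x_t)$.

If $t+1$ lies in the block, the mean reward required by (1) has the form

$$h_t-E_th_{t+1}=y_t\pm qb\sigma.$$

Here $y_t$ and the choice of $\pm$ are determined by the observations and the hidden signs of earlier blocks. Indeed, $y_t=h_t-qa$ on entry, and $y_t=q(2z_t-1)a$ afterwards. We let $g_t$ be $y_t$ plus a fresh $\{-1,1\}$-valued coin with mean $\pm qb\sigma$.

Condition on the hidden signs of earlier blocks. The data behind any prediction for this block depend on $\sigma$ only through at most $n$ coins. The Kullback–Leibler divergence between coins with means $m$ and $-m$ is at most $4m^2$ when $|m|\le1/2$. The two laws of the data therefore have divergence at most $4nq^2b^2\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

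For $t$ in the block, let $\Delta=J_{t-1}(x)-J_{t-1}(x^\circ)-a$. Then

$$V_{t-1}=q(1-q)(\Delta-\sigma b)^2.$$

We integrate the inequality $\frac12(\Delta-b)^2+\frac12(\Delta+b)^2\ge b^2$ against the minimum of the two laws, which has mass at least $1/2$. After averaging over $\sigma$, this gives

$$E[V_{t-1}]\ge\frac{qb^2}4=\min\Big\{\frac{b^2}8,\ \frac b{16\sqrt n}\Big\}. \tag{8}$$

*Fast blocks.* These adapt the random labels used in lower bounds for online regression (Rakhlin & Sridharan, 2014). There is one hidden sign $s_t$ for each time in the block, and $\sigma$ is the sign of their sum, with ties broken arbitrarily. The $z_t$ are independent fair bits. Put $h_t=a+s_t$ if $z_t=1$, and $h_t=-s_t$ if $z_t=0$.

Since $E_{t-1}h_t=a/2$, the rewards $g_{t-1}=h_{t-1}-a/2$ satisfy (1). The function $J_{t-1}$ is then independent of $s_t$, and so

$$E[V_{t-1}]=\tfrac14E(\Delta-2s_t)^2\ge1.$$

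Given the hidden signs, the mean of $(\bar f(x_t)-h_t)^2$ is

$$\tfrac12(\sigma b-s_t)^2+\tfrac12=1-\sigma bs_t+b^2/2.$$

Hölder's inequality with the second and fourth moments gives $E|\sum_ts_t|\ge\sqrt{n/3}$. If $b\sqrt n<1/2$, summing over the block yields

$$\sum_tE\big[V_{t-1}-(\bar f(x_t)-h_t)^2\big]\ge b\sqrt{n/3}-nb^2/2\ge b\sqrt n/4. \tag{9}$$

*The general case.* Use a slow block when $b\sqrt n\ge1/2$ and a fast block otherwise. Then $|h_t|\le2$ and $|g_t|\le4$. By (8) and (9), every block contributes an excess of at least $b\sqrt n/16\ge\beta\sqrt n/32$. The approximation error is zero outside the blocks. Replacing $\bar f$ by $f$ changes each squared approximation error by at most $3/T$. Summing over the blocks and dividing by $T$ proves the first bound.

*The realizable case.* Use slow blocks only. By (8), the average of $A_T$ over the hidden signs is at least $c^{-1}\min\{\beta^2,\beta\sqrt{K/T}\}$. It remains to replace $h_t=\bar f(x_t)$ by $h_t=f(x_t)$.

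This replacement changes the required mean reward by some $e_t$ with $|e_t|\le1/T$. Add $2Te_t\chi_t$ to $g_t$, where the $\chi_t$ are independent Bernoulli variables with mean $1/(2T)$. Now (1) holds, with $|g_t|\le5$. With probability at least $1/2$, independently of all the other randomness, every $\chi_t$ with $t<T$ vanishes and the algorithm sees the same data as before. Moreover,

$$\mathrm{Var}_t\big((J_t-f)(x_{t+1})\big)\ge\tfrac12\mathrm{Var}_t\big((J_t-\bar f)(x_{t+1})\big)-T^{-2}.$$

The second bound follows.

Each of these processes is a Markov chain on the reachable pairs $(t,z_t)$. After time $T$, send it to an extra state with observation $x^\circ$ and value zero. From there it stays put or returns to the initial state, with equal probabilities. Define the added rewards by (1). The resulting chain is finite, irreducible and aperiodic. □

**Proof of the lower bounds in Theorem 1:** Scales $\beta<2/T$ contribute at most $2/T$ to $R_T$ and $R_T^0$, so let $\beta\ge2/T$. Take a $\beta$-shattered tree of depth $n\ge1$, and apply Lemma 2 at scale $\beta/4$.

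For every path, some expert in $\mathcal N$ differs by less than $\beta/4+1/(2T)\le\beta/2$ from the function that realizes the path. At each node, its output lies strictly on the side of $a$ given by the next edge. An expert can do this for only one path, since it has a single output at the node where two paths separate. Hence

$$2^n\le\big(1+n(2T+1)\big)^{\min\{K(\beta/4),\,n\}}. \tag{10}$$

If $k(\beta)\ge1$, take $n=k(\beta)$. We obtain an exact $(\beta/4)$-tree whose depth is between $k(\beta)/(c\log T)$ and $T$. Proposition 1 and a supremum over $\beta$ give the lower bounds in (a), together with (c).

If $\mathrm{fat}_\beta=\infty$, then (10) holds for every $n$, which forces $K(\beta/4)=\infty$. Proposition 1 with $K=T$ then gives $\liminf_T\mathcal E_T^0>0$. This completes (d). □

The simplest instance is a single slow block with $n=T$, $a=0$ and $b=1$. It is a time-homogeneous two-state chain with rewards $\pm1$, and $h_t=\sigma z_t$ is represented exactly by one basis function. For one of the two signs, any given algorithm has

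$$A_T\ge\frac1{16\sqrt T}. \tag{11}$$

In the same example, no estimator of the value difference $\sigma$ has worst-case mean square error below $1/2$. Theorem 1 therefore has no counterpart for differences between the values of arbitrary states.

## 6. Linear architectures

Let $\phi(x)$ be a feature vector of any finite dimension with $|\phi(x)|\le1$, and write $\phi_t=\phi(x_t)$. Linear TD(0) uses $J_t(x)=\phi(x)'r_t$, $v_t=\phi_t'r_t$, and

$$r_{t+1}=r_t+\gamma d_t\phi_t,\qquad r_0=0.$$

There is no projection step. The estimates $v_t^+$ and $v_{t+1}$ are no longer equal, but

$$|v_t^+-v_{t+1}|\le\gamma|d_t|. \tag{12}$$

### 6.1. *Advantage error*

The next result shows that both versions of TD(0) match (11) up to an absolute constant when the true function is linear with bounded weights. The bound involves neither the dimension nor the conditioning of the features.

**Proposition 2.** *There is an absolute constant $\delta_0>0$ with the following property. Let $\gamma=T^{-1/2}$, $\eta_t=1/(t+1)$, and*

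$$\max\{T^{-1/4},\ (1-\alpha)\sqrt T\}\le\delta\le\delta_0.$$

*For every reward process with bound $B$ and every $u$ with $|u|\le B$, both average reward and discounted TD(0) satisfy*

$$A_T\le(1+c\delta)\,\varepsilon_T^2(\phi'u)+\frac{cB^2}{\delta\sqrt T}.$$

**Proof:** The algorithms are linear in the rewards, so we may take $B=1$. Put $w_t=\phi_t'u$, $\varepsilon=\varepsilon_T(\phi'u)\le2$, $\kappa_t=\|\mu_t-\mu^*\|_2$, and

$$\rho=1+\max_{t\le T}\|r_t-u\|_2,\qquad D^2=1+\frac1T\sum_{t<T}E[d_t^2].$$

These quantities are finite. The norms $\|v_t\|_2$, $\|v_t^+\|_2$ and $\|v_t-w_t\|_2$ are at most $\rho$. The update rule and (12) give

$$2d_t(w_t-v_t)\le\gamma^{-1}\big(|r_t-u|^2-|r_{t+1}-u|^2\big)+\gamma d_t^2,$$

$$(v_t^+-h_{t+1})^2\le(v_{t+1}-h_{t+1})^2+2\gamma|d_t|\,|v_t^+-h_{t+1}|.$$

Substitute these in the expectation of (5), and use $1/(\gamma T)=\gamma$. For every $n\le T$,

$$\gamma E|r_n-u|^2+\frac1T\sum_{t<n}E[V_t+\zeta_t^2]\le W^2, \tag{13}$$

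where

$$W^2=\varepsilon^2+\gamma+(1-\alpha)+\frac{4\rho^2}T+\gamma D^2+4\gamma D\rho+\frac{2\rho}T\sum_{t<T}\kappa_t.$$

In particular, $A_T\le W^2$ and $\rho\le1+W/\sqrt\gamma$.

By Cauchy–Schwarz, $(\gamma/t)\sum_{s<t}\|d_s\|_2\le D/\sqrt t$. Equations (3), (4) and (12) thus give, for either algorithm,

$$\kappa_t\le\frac{cD}{\sqrt{t+1}}+\frac{c\rho}{t+1}+\delta\gamma\rho.$$

Since $\delta\ge T^{-1/4}$, the mean of the $\kappa_t$ is at most $c\gamma(D+\delta\rho)$, and their root mean square is at most $c(\delta D+\gamma\rho)$.

To bound $D$, note that $d_t-E_td_t$ is the conditionally centered version of $(g_t+\alpha h_{t+1})+\alpha(v_t^+-h_{t+1})$. Note also that $E_td_t=\zeta_t-(w_t-h_t)-(\mu_t-\mu^*)$. Taking root mean squares and using (13), we obtain

$$D\le5+2W+c(\delta D+\gamma\rho).$$

For small $\delta_0$, it follows that $D\le c(1+W)$.

We insert these estimates in the definition of $W$, using $D\rho\le D^2/\delta+\delta\rho^2$ and $\gamma\le\delta^2$. This gives

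$$W^2\le\varepsilon^2+c\gamma D^2/\delta+c\delta\gamma\rho^2\le\varepsilon^2+c\delta W^2+c\gamma/\delta.$$

For small $\delta_0$, rearranging proves the claim. □

### 6.2. *The controlled case*

We now let the weights choose the actions, and we drop assumption (1). At each time, an *environment* produces a reward $g_t\in[-1,1]$ and a finite nonempty set $X_{t+1}\subseteq S$ of available state-action pairs. It may use any randomized function of the past history. The agent draws $x_{t+1}\in X_{t+1}$ with probability proportional to $\exp(L\phi(x)'r_t)$, and then updates its weights.

We use the step sizes considered by Tsitsiklis and Van Roy (2002), namely $\eta_t=\gamma$, which corresponds to $C^2=1/(1-\alpha)$. The closed loop may be unstable. We avoid analyzing it by running both algorithms on the same history and comparing the probabilities that they assign to that history.

**Proposition 3.** *Let $L\ge1$, $0<\gamma\le1$ and $\gamma T\ge1$. In every environment, and from a common $x_0$, the laws of $(g_t,X_{t+1},x_{t+1})_{t<T}$ under average reward and discounted TD(0) differ in total variation by at most*

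$$cL\,\gamma^{3/2}T^2(\gamma+1-\alpha).$$

**Proof:** Put $\theta=\gamma+1-\alpha$ and $\lambda=\gamma^{3/2}T^2\theta$. We may assume that $L\lambda$ is below a small absolute constant, since otherwise the claim is trivial. Note that $\gamma\le\gamma^2T\le\gamma\theta T\le\lambda$.

Fix a history, and consider any recursion of the form

$$z_{t+1}=z_t+\gamma(\Delta_t+b_t)\phi_t,\qquad\Delta_t=(\phi_{t+1}-\phi_t)'z_t,\qquad z_0=0.$$

Let $Z=\max_{t\le T}|z_t|$ and $s=\gamma\sum_{t<T}|b_t|$. We have

$$2\Delta_t\,\phi_t'z_t=(\phi_{t+1}'z_t)^2-(\phi_t'z_t)^2-\Delta_t^2,$$

$$(\phi_{t+1}'z_t)^2\le(\phi_{t+1}'z_{t+1})^2+2\gamma Z|\Delta_t+b_t|.$$

Expanding $|z_{t+1}|^2$, summing, and using $|\Delta_t|\le2Z$, we find for $n\le T$ that

$$|z_n|^2+\gamma\sum_{t<n}\Delta_t^2\le(\gamma+c\gamma^2T)Z^2+cZs+cs^2.$$

Since $\gamma^2T$ is small, it follows that

$$Z\le cs,\qquad\gamma\sum_{t<T}\Delta_t^2\le cs^2. \tag{14}$$

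Run both algorithms on this history, marking the discounted variables with a tilde. Let $\tilde Z=\max_{t\le T}|\tilde r_t|$. The two updates for the reward rate give

$$\tilde\mu_t-\mu_t=\sum_{i<t}\gamma(1-\gamma)^{t-1-i}(\alpha\tilde v_i^+-\tilde v_i).$$

As $|\mu_t|\le1$, this shows that $|\tilde d_t|\le2+4\tilde Z$. Now write

$$\alpha\tilde v_i^+-\tilde v_i=(\tilde v_{i+1}-\tilde v_i)+(\tilde v_i^+-\tilde v_{i+1})-(1-\alpha)\tilde v_i^+.$$

Summation by parts bounds the contribution of the first difference by $2\gamma\tilde Z$, and (12) bounds the second. Hence $\tilde b_t=\mu_t-\tilde\mu_t-(1-\alpha)\tilde v_t^+$ satisfies

$$|\tilde b_t|\le c\theta(1+\tilde Z).$$

The iterates $\tilde r_t$ obey the recursion above with $b_t=g_t-\mu_t+\tilde b_t$. By (14), $\tilde Z\le c\gamma T+c\gamma\theta T(1+\tilde Z)$, and so $\tilde Z\le c\gamma T$.

The difference $z_t=\tilde r_t-r_t$ obeys the same recursion with $b_t=\tilde b_t$, for which $s\le c\gamma^2T^2\theta=c\lambda\sqrt\gamma$. A second application of (14) shows that, on every history,

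$$|z_t|\le c\lambda,\qquad\sum_{t<T}\Delta_t^2\le c\lambda^2.$$

Condition on the history up to and including $X_{t+1}$, and draw $x_{t+1}$ as the average reward agent does. Let $Y$ be $L\phi_{t+1}'z_t$ minus its conditional mean, so that $|Y|\le1$. The Kullback–Leibler divergence between the two agents' choices is

$$\log E[e^Y]\le E[Y^2]\le L^2E[\Delta_t^2].$$

The last step holds because $\phi_t'z_t$ is fixed by the conditioning. The environment has the same conditional laws under both agents. By the chain rule, the divergence between the two laws of the history is at most $cL^2\lambda^2$. Pinsker's inequality completes the proof. □

Over $T=\tau/\gamma$ steps, the bound is $cL\tau^2\big(\sqrt\gamma+(1-\alpha)/\sqrt\gamma\big)$. For fixed $L$ and $1-\alpha\le\gamma$, it tends to zero with $\gamma$ as long as $T=o(\gamma^{-5/4})$. On that range the expected average rewards of the two agents agree in the limit, uniformly over environments, whether or not either algorithm converges.

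## 7. Conclusion

For learning advantages under assumption (1), the average reward formulation has no inherent minimax advantage beyond the slack in Theorem 1. The difficulty is set by the sequential dimensions of the architecture. A discount horizon of $\sqrt T$ suffices for every bounded class, however slowly the process mixes, provided that the constant term is trained at the right rate.

Several questions remain open. We have not closed the logarithmic gaps, and we do not know which nonlinear classes admit efficient methods with these guarantees. Our error bounds use the step size $1/(t+1)$ for the reward rate, and we make no such claim for a step size shared by all weights. Finally, Proposition 3 covers softmax control over a finite horizon, and does not address greedy control or the limit $T\to\infty$ at a fixed step size.
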